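# Efficient local polynomial regression with missing responses and correlated errors

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider fixed design regression with linear process errors, in which responses are lost independently of the errors. A local polynomial estimator is introduced whose weights adapt to the pattern of gaps and to the estimated autocovariances. It is asymptotically normal, with the same bias as the complete-case estimator. If the losses are independent and have probability strictly between zero and one, its variance is strictly smaller whenever the errors are correlated, and the ratio of the two variances is unbounded. When the spectral density is positive, the new variance constant determines the linear minimax risk over Hölder balls. If the errors are also Gaussian, no estimator with the same centring improves on it in the local asymptotic minimax sense.

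**Keywords** Local polynomial regression · Missing responses · Correlated errors · Asymptotic efficiency

## 1 Introduction

Local polynomial smoothing is treated at length by Fan and Gijbels (1996). For a fixed design with correlated errors, Francisco-Fernández and Vilar-Fernández (2001) showed that its variance is proportional to the sum $c(\varepsilon)$ of the error autocovariances $\gamma(k)$. With complete data, modelling the correlation brings no first order gain, as in the theorem of Grenander (1954) on least squares.

With missing responses and independent observations, nothing is lost asymptotically by using only the complete cases (Efromovich 2011; Müller and Schick 2017).

Pérez-González, Vilar-Fernández and González-Manteiga (2009), hereafter PVG, combined the two difficulties. They proved the asymptotic normality of a complete-case ("simplified") smoother and of an imputed smoother. If the responses near $x$ are observed independently with probability $\pi$, the variance of the first is proportional to

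$$V_S=c(\varepsilon)+\frac{1-\pi}{\pi}\,\gamma(0).\tag{1}$$

Friedrich et al. (2020) later studied the complete-case local constant smoother under heteroskedasticity and dependent losses, and developed bootstrap bands for it.

Our purpose is to replace $V_S$ by the best possible constant $V$, keeping the bias unchanged and without knowing the autocovariances or the law of the losses. The limit theorem holds under the hypotheses that PVG use for asymptotic normality, including spectral densities with zeros. It also allows dependent and periodic losses. Matching lower bounds are proved when the spectral density is positive.

Weighting by an inverse covariance matrix is the classical idea of generalized least squares. It has been applied to data with gaps by Deniau et al. (1990), for a constant mean, and by Baghi et al. (2015), for linear regression. For local polynomials with complete data, see Vilar-Fernández and Francisco-Fernández (2002) and Luati and Proietti (2011). Young et al. (2026) obtain a different kind of gain, from non-Gaussianity, for complete independent data. To our knowledge, the optimal constant for the present model and an estimator attaining it have not been given before.

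The model is

$$Y_t=m(x_t)+\varepsilon_t,\qquad \int_0^{x_t}f=\frac{t-1}{n-1},\qquad 1\le t\le n,$$

where $f$ is a positive continuous density on $[0,1]$. The indicator $\delta_t$ is one if $Y_t$ is observed and zero otherwise. The sequence $\delta=(\delta_t)$ is independent of the errors, and its law does not depend on $m$. This independence is also what the conditional moment calculations of PVG use.

Section 2 defines the estimator and Sect. 3 states its properties. Section 4 gives a numerical comparison, Sect. 5 the conclusions, and Sect. 6 the proofs.

## 2 The regression model and the nonparametric estimator

Fix $x\in(0,1)$, a degree $p\ge0$ and a bandwidth $h=h_n$. The target is $\beta=(m^{(j)}(x)/j!)_{j=0}^p$. Put $u_t=(x_t-x)/h$, $z(u)=(1,u,\dots,u^p)^{\rm T}$ and $H=\operatorname{diag}(1,h,\dots,h^p)$. Shift the time index so that the points with $|u_t|\le1$ are $t=1,\dots,N$. Sums over $t$ run over this window.

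Let $\hat\varepsilon_t$ be the residuals of the ordinary least squares fit of the observed $Y_t$ on $z(u_t)$ in the window, with $\hat\varepsilon_t=0$ if $\delta_t=0$. Following Parzen (1963), set

$$\hat\gamma(\pm k)=\frac1{N_k}\sum_{t\le N-k}\hat\varepsilon_t\hat\varepsilon_{t+k},\qquad N_k=\sum_{t\le N-k}\delta_t\delta_{t+k}.$$

Given an integer $b\ge1$ and $\eta>0$, define the banded $N\times N$ matrix and the weights

$$\hat\Omega_{st}=\delta_s\delta_t\,\hat\gamma(s-t)1_{\{|s-t|\le b\}}+\eta1_{\{s=t\}},\qquad \hat a=\hat\Omega^{-1}(\delta_1,\dots,\delta_N)^{\rm T}.$$

Note that $\hat a_t=0$ when $\delta_t=0$. For a kernel $\kappa:\mathbb R\to\mathbb R^{p+1}$, the proposed estimator is given by

$$H\hat\beta=\Big(\sum_t\hat a_t\kappa(u_t)z(u_t)^{\rm T}\Big)^{-1}\sum_t\hat a_t\kappa(u_t)Y_t.\tag{2}$$

It is set to zero if some inverse does not exist, an event whose probability will tend to zero. We write $\Omega$, $a$ and $\tilde\beta$ for the same objects computed with the true $\gamma$.

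The standard choice is $\kappa_K=S_K^{-1}zK$, where $K$ is a scalar kernel and $S_K=\int zz^{\rm T}K$. Then (2) is the simplified estimator of PVG with $\delta_t$ replaced by $\hat a_t$.

## 3 Asymptotic properties

We make the following assumptions.

**A.1.** $\kappa$ is Lipschitz, vanishes outside $[-1,1]$, and $\int\kappa z^{\rm T}$ is the identity matrix.

**A.2.** $nh\to\infty$ and $h=O(n^{-1/(2p+3)})$.

**A.3.** $\varepsilon_t=\sum_{i\in\mathbb Z}\phi_ie_{t-i}$, where $\sum|\phi_i|<\infty$ and the $e_t$ are i.i.d. and centred, with $E|e_t|^{2+\zeta}<\infty$ for some $\zeta>0$. Also $\gamma(0)>0$.

**A.4.** There is a stationary binary sequence $(D_t)_{t\in\mathbb Z}$ with $\inf_kED_0D_k>0$, and there are $C>0$ and $\alpha\in(0,1]$, such that

$$E\Big|\sum_{t=1}^{j}\big\{F(\delta_t,\dots,\delta_{t+l-1})-EF(D_1,\dots,D_l)\big\}\Big|\le C\,l\,N^{1-\alpha}$$

for all $l\ge1$, $j\le N-l+1$ and $F:\{0,1\}^l\to[-1,1]$.

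**A.5.** $\eta\to0$, $b/\eta=N^{o(1)}$ and $\sum_{|k|>b}|\gamma(k)|=o(\eta)$.

Write $\pi=ED_0$ and $s(\omega)=\sum_k\gamma(k)e^{ik\omega}$, so that $c(\varepsilon)=s(0)$.

*Remarks*

- Sequences satisfying A.5 always exist. Under the condition $\sum k|\gamma(k)|<\infty$ of PVG, the choice $b=\lceil\log N\rceil$, $\eta=1/b$ works for every $\gamma$.

- A.4 holds for independent indicators with $P(\delta_t=1)=\pi(x_t)$, where $\pi(\cdot)$ is Hölder continuous near $x$ and $\pi(x)>0$. More generally, let $\delta_t=1_{\{U_t\le\pi(x_t)\}}$, where $(U_t)$ is stationary with uniform marginals and polynomially decreasing strong mixing coefficients. Take $D_t=1_{\{U_t\le\pi(x)\}}$ and suppose $ED_0D_k>0$ for each $k$. By A.2, $P(\delta_t\ne D_t)$ is bounded by a negative power of $N$. The corresponding sum for $D$ has variance $O(lN+N^{2-c})$ for some $c>0$. These two facts give A.4.

- A.4 also holds for a periodic calendar in which every lag occurs between two observations. Here $D$ is the calendar with a uniformly random phase.

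### 3.1 Bias, variance and asymptotic normality

A *local function* $w$ is a function of finitely many coordinates of $D$. We write $w_t$ for its value at the sequence shifted by $t$. It is a *rule* if $w_0=0$ whenever $D_0=0$. Define

$$B(v,w)=\sum_{k\in\mathbb Z}\gamma(k)E(v_0w_k),\qquad V=\inf\{B(w,w):\ w\text{ a rule},\ Ew_0=1\}.\tag{3}$$

Thus $V$ is the smallest long-run variance of $w_t\varepsilon_t$ among weights of mean one that depend on the neighbouring gaps.

In Theorems 1, 2 and 4, $m$ has a continuous $(p+1)$th derivative near $x$, and

$$\mathbf b=\frac{m^{(p+1)}(x)}{(p+1)!}\int u^{p+1}\kappa(u)\,du,\qquad \Sigma=\frac{V}{f(x)}\int\kappa\kappa^{\rm T}.$$

**Theorem 1** *Under A.1–A.5,*

$$H\{E(\tilde\beta\mid\delta)-\beta\}=h^{p+1}\{\mathbf b+o_p(1)\},\qquad \operatorname{Var}(H\tilde\beta\mid\delta)=\frac{\Sigma+o_p(1)}{nh}.$$

The main result says that estimating the autocovariances has no first order cost.

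**Theorem 2** *Under A.1–A.5,*

$$\sqrt{nh}\,\big\{H(\hat\beta-\beta)-h^{p+1}\mathbf b\big\}\xrightarrow{\mathcal L}N_{p+1}(0,\Sigma).$$

*The convergence also holds conditionally on $\delta$, in probability. Moreover, $N/\sum_t\hat a_t\to V$ in probability.*

For $\kappa=\kappa_K$, this is the limit in Theorem 2 of PVG with $V$ in place of $V_S$.

### 3.2 Comparison with the simplified and imputed estimators

The simplified estimator corresponds to the rule $D_0/\pi$. Its constant is $V_S=\pi^{-2}\sum_k\gamma(k)ED_0D_k$, which reduces to (1) for independent indicators. Let $\sigma_*^2$ be the mean squared error of the best linear prediction of $\varepsilon_0$ from all the other errors.

**Theorem 3** *Assume A.3 and A.4.*

*(a) $V\le V_S$, with equality if and only if $\sum_k\gamma(k)D_k$ is almost surely constant on $\{D_0=1\}$.*

*(b) If the $D_t$ are independent, then*

$$c(\varepsilon)+\frac{1-\pi}{\pi}\sigma_*^2\ \le\ V\ \le\ V_S-(1-\pi)\max_{k\ge1}\frac{\gamma(k)^2}{\gamma(0)}.$$

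*(c) If the $D_t$ are independent and $\gamma(k)=\gamma(0)\rho^{|k|}$ with $|\rho|<1$, then*

$$\frac{\gamma(0)}{V}=\pi^2\sum_{j\ge1}(1-\pi)^{j-1}\frac{1-\rho^j}{1+\rho^j}.\tag{4}$$

**Corollary** *Assume A.2–A.5 with independent indicators. Consider the imputed estimator of PVG with degree $p$ in both steps and symmetric Lipschitz kernels $K$ and $L$ of bounded support. Let the ratio of the estimation bandwidth to the imputation bandwidth tend to $\lambda\in(0,\infty)$. Let $L^*$ be the first component of $\kappa_L$, put $L^*_\lambda(u)=\lambda L^*(\lambda u)$, and define*

$$\kappa_I=\pi\kappa_K+(1-\pi)\,\kappa_K*L^*_\lambda .$$

*Rescale kernels and bandwidths so that $\kappa_I$ is supported in $[-1,1]$. Then (2) with $\kappa=\kappa_I$ has the asymptotic bias given in Theorem 4 of PVG, and $V/V_S$ times the covariance matrix given there.*

*Remarks*

- For independent indicators with $0<\pi<1$, one nonzero autocorrelation is enough for $V<V_S$. Both estimators of PVG are then strictly improved, the imputed one in the setting of the Corollary.

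- The gain is unbounded. As $\rho\to-1$ in (4), $V/\gamma(0)\to0$, whereas $V_S/\gamma(0)\to(1-\pi)/\pi$.

- If $V>0$ and the leading bias is nonzero, the bandwidth-optimized asymptotic mean squared error for $m^{(j)}(x)$ is multiplied by $(V/V_S)^{2(p+1-j)/(2p+3)}$.

- Part (c) rests on the familiar tridiagonal inverse of a Markov covariance matrix and is included as an example.

### 3.3 Lower bounds

The bias in Theorem 2 comes from centring at $\int\kappa(u)m(x+hu)\,du$. We first bound the performance of all estimators of this quantity.

Fix $\xi\ne0$, and put $g=\xi^{\rm T}\kappa$ and $\sigma^2=\xi^{\rm T}\Sigma\xi$. Let $\mathcal N_n(c)$ consist of the functions $m+(nh)^{-1/2}r((\cdot-x)/h)$, where $r\in C^{p+1}(\mathbb R)$ vanishes outside $[-1,1]$ and $|r^{(p+1)}|\le c$. Let the loss $\ell\ge0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$. For an estimator $T$, define

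$$R_n(T,c)=\sup_{\bar m\in\mathcal N_n(c)}E_{\bar m}\,\ell\Big(\sqrt{nh}\Big\{T-\int g(u)\bar m(x+hu)\,du\Big\}\Big).$$

Below, $Z$ is standard normal.

**Theorem 4** *Under A.1–A.5, $R_n(\xi^{\rm T}H\hat\beta,c)\to E\ell(\sigma Z)$ for every $c$. If the errors are Gaussian and $\min s>0$, then*

$$\lim_{c\to\infty}\liminf_{n\to\infty}\inf_TR_n(T,c)\ge E\ell(\sigma Z).$$

*The infimum is over all estimators based on the whole observed sample, including those that know $\gamma$ and the law of $\delta$.*

We next estimate $m(x)$ itself, with no restriction on the bias. Let $\mathcal H(M)$ be the class of functions on $[0,1]$ whose $p$th derivative is $M$-Lipschitz.

We use the following known fact (Leonov 1999; see also Donoho 1994). Among functions on $\mathbb R$ with a 1-Lipschitz $p$th derivative and a prescribed positive value at zero, the $L^2$ norm has a minimizer $\psi$, and $\psi$ has compact support. By scaling, choose $\psi(0)$ so that the support lies in $[-1,1]$. Put

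$$P=\int\psi,\qquad Q=\int\psi^2,\qquad d=\psi(0)-Q/P,$$

$$h=\Big(\frac{V}{nf(x)M^2Pd}\Big)^{1/(2p+3)},\qquad \mathcal R_n=M^2h^{2p+2}\psi(0)\,d.\tag{5}$$

The proof shows that $P$, $d$ and $V$ are positive, and that $\psi/P$ can be the first component of a kernel satisfying A.1. Let $\tilde m(x)$ and $\hat m(x)$ be the first components of $\tilde\beta$ and $\hat\beta$ for such a kernel.

**Theorem 5** *Assume $\min s>0$, and A.3–A.5 for the bandwidth (5).*

*(a) Over estimators $T$ that are affine in the observed responses, with coefficients depending on $\delta$,*

$$\inf_T\sup_{m\in\mathcal H(M)}E\{(T-m(x))^2\mid\delta\}=\mathcal R_n\{1+o_p(1)\},$$

*and $\tilde m(x)$ attains this value.*

*(b) For every $c>0$,*

$$\limsup_{n}\sup_{m\in\mathcal H(M)}E\min\{(\hat m(x)-m(x))^2/\mathcal R_n,\ c\}\le1 .$$

*(c) For Gaussian errors, the infimum in (a) taken over all estimators is at least $\mathcal R_n\{0.8+o_p(1)\}$.*

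## 4 A numerical comparison

The table evaluates (1) and (4) for $\pi=0.6$ and $\gamma(0)=1$, at the nonzero correlations used by PVG. The entries are asymptotic constants, not simulation results.

| $\rho$ | −0.8 | −0.5 | −0.25 | 0.25 | 0.5 | 0.8 |
|---|---|---|---|---|---|---|
| Complete data, $c(\varepsilon)$ | 0.11 | 0.33 | 0.60 | 1.67 | 3.00 | 9.00 |
| Proposed, $V$ | 0.29 | 0.78 | 1.21 | 2.29 | 3.49 | 9.23 |
| Simplified, $V_S$ | 0.78 | 1.00 | 1.27 | 2.33 | 3.67 | 9.67 |

At $\rho=-0.8$ the variance falls by 63%. At $\rho=0.8$ it falls by under 5%, although this is about two thirds of the excess caused by the missing data.

## 5 Conclusions

Correlation can be exploited to first order once some responses are missing, and one banded linear system gives weights that attain the constant (3). The results concern interior points and deterministic bandwidths; in particular, (5) depends on $V$ and $M$. The lower bounds require a positive spectral density, and those over all estimators require Gaussian errors. For other error laws, nonlinear estimators may do better.

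## 6 Proofs

Throughout, $n$ is large, $\|\cdot\|$ is the Euclidean or operator norm, and $\langle g\rangle=\frac12\int_{-1}^1g$. Let $\mathcal G$ be any class of functions on $[-1,1]$ with uniformly bounded supremum norms and Lipschitz constants. The design and A.2 give

$$N\sim2nhf(x),\qquad |u_{t+1}-u_t|\le C/N,\qquad h^{p+1}=O(N^{-1/2}),$$

and $N^{-1}\sum_tg(u_t)\to\langle g\rangle$ uniformly on $\mathcal G$.

Put $\Gamma=(\gamma(s-t))$ and $\Lambda=1+\sum|\gamma(k)|$. The form $B$ is symmetric, and

$$B(w,w)=\lim_{j\to\infty}j^{-1}E\sum_{s,t=1}^j\gamma(s-t)w_sw_t\ge(\min s)\,Ew_0^2\ge0 .$$

In particular, $V\ge\min s$.

**Proposition 1** *Let $R=N^{o(1)}$, and let $F_n$ and $y_1,\dots,y_N$ be bounded by $N^{o(1)}$. Suppose $y_t=F_n(\delta_{t-R},\dots,\delta_{t+R})$ for $R<t\le N-R$. Then*

$$\sup_{g\in\mathcal G}\Big|N^{-1}\sum_tg(u_t)\{y_t-EF_n(D_{-R},\dots,D_R)\}\Big|=o_p(1).$$

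*Proof* Let $S_j$ be the $j$th partial sum of the terms in braces. By A.4, $E|S_j|\le N^{1-\alpha+o(1)}$ uniformly in $j$, since the edge terms contribute $N^{o(1)}$. Sum this bound over a regular grid of $\lceil N^{\alpha/2}\rceil$ values of $j$. Between grid points, $S_j$ changes by at most $N^{1-\alpha/2+o(1)}$. Hence $\max_j|S_j|=o_p(N)$, and summation by parts finishes the proof. ∎

**Proposition 2** *There are positive constants $V_n\to V$ such that $w=V_na$ satisfies*

$$\max_t|w_t|\le N^{o(1)},\qquad \eta\|w\|^2=o_p(N),\qquad \sup_{g\in\mathcal G}\Big|N^{-1}\sum_tg(u_t)w_t-\langle g\rangle\Big|=o_p(1).\tag{6}$$

*For each Lipschitz $g$,*

$$\operatorname{Var}\Big(N^{-1/2}\sum_tg(u_t)w_t\varepsilon_t\ \Big|\ \delta\Big)=V\langle g^2\rangle+o_p(1),\tag{7}$$

*and the sum in (7) converges in law to $N(0,V\langle g^2\rangle)$, conditionally on $\delta$ in probability.*

*Proof* **Step 1: localization.** We approximate the inverse of a band matrix by a polynomial, as in Demko et al. (1984). By A.5, the spectrum of $\Omega$ lies in $[\eta/2,\Lambda]$ for every pattern. The same holds for the doubly infinite matrix $\Omega_D$ built from $D$. Put

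$$G=I-\Omega/\Lambda,\qquad J=\lceil6\Lambda\eta^{-1}\log N\rceil,\qquad R=Jb=N^{o(1)}.$$

Then $\|G^J\|\le N^{-3}$. Writing $\delta$ for the indicators in the window, define

$$a^\circ=\Lambda^{-1}\sum_{j<J}G^j\delta=\Omega^{-1}(I-G^J)\delta .$$

We have $\|a-a^\circ\|\le N^{-2}$. The matrix applied to $\delta$ has norm at most $2/\eta$ and at most $2R+1$ nonzero entries in each row. Therefore $|a^\circ_t|\le2\eta^{-1}(2R+1)^{1/2}=N^{o(1)}$.

For $R<t\le N-R$, $a_t^\circ$ is a function of $\delta_{t-R},\dots,\delta_{t+R}$ that does not depend on $t$ and vanishes if $\delta_t=0$. Applying this function to $D$ gives a rule $A$. The same row bound, applied to the $J$th power of $I-\Omega_D/\Lambda$, gives

$$|(\Omega_DA)_0-D_0|\le N^{-2}.\tag{8}$$

**Step 2: the constant.** For rules $v,v'$ put

$$B_n(v,v')=\sum_{|k|\le b}\gamma(k)Ev_0v'_k+\eta Ev_0v'_0 .$$

By A.5 and (8),

$$B(v,v)+\tfrac\eta2Ev_0^2\le B_n(v,v)\le B(v,v)+2\eta Ev_0^2,\qquad |B_n(v,A)-Ev_0|\le N^{-2}E|v_0|.$$

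In particular, $B_n(A,A)=EA_0+O(N^{-1})$. For a fixed rule $v$ of mean one, the Cauchy–Schwarz inequality gives

$$1+o(1)\le\{B(v,v)+o(1)\}\{EA_0+O(N^{-1})\}.$$

So $V_n=1/EA_0$ is positive and $\limsup V_n\le V$. On the other hand, $W=V_nA$ is itself a rule of mean one, whence

$$V+\tfrac\eta2EW_0^2\le B_n(W,W)=V_n+o(1).$$

Thus $V_n\to V$ and $\eta EW_0^2\to0$. Proposition 1, applied to $V_na_t^\circ$ and to its square, now yields (6).

**Step 3: the variance.** Let $v_t=g(u_t)w_t$. Since $\Omega w=V_n\delta$,

$$(\Omega v)_t=V_n\delta_tg(u_t)+\sum_s\Omega_{ts}\{g(u_s)-g(u_t)\}w_s.\tag{9}$$

In the last sum, $|g(u_s)-g(u_t)|\le Cb/N$ whenever $\Omega_{ts}\neq0$. That sum therefore defines a vector of norm at most $Cb\|w\|/N$. Also, $v$ is supported on the observed indices, where $\Gamma$ and $\Omega$ differ by at most $2\eta$ in norm. By (6),

$$v^{\rm T}\Gamma v=V_n\sum_tg(u_t)^2w_t+O\{(\eta+b/N)\|w\|^2\}=N\{V\langle g^2\rangle+o_p(1)\}.$$

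This is (7).

**Step 4: normality.** The sum in (7) equals $\sum_jc_je_j$, where $c_j=N^{-1/2}\sum_tv_t\phi_{t-j}$ depends only on $\delta$. We have $\max|c_j|\le N^{-1/2+o(1)}$ and $\sum c_j^2=O_p(1)$, so $\sum|c_j|^{2+\zeta}=o_p(1)$. Apply Lyapunov's theorem conditionally on $\delta$, along almost surely convergent subsequences. If $V\langle g^2\rangle=0$, use Chebyshev's inequality instead. ∎

Call a sequence of regression functions $m_n$ *admissible* if, for $|u|\le1$,

$$m_n(x+hu)=z(u)^{\rm T}\vartheta_n+N^{-1/2}r_n(u),$$

with $\vartheta_n$ arbitrary and all $r_n$ in some class $\mathcal G$.

**Proposition 3** *Along any admissible sequence, $\|\hat a-a\|=o_p(N^{1/2})$, and for each bounded $g$,*

$$N^{-1/2}\sum_tg(u_t)(\hat a_t-a_t)\varepsilon_t=o_p(1).\tag{10}$$

*Consequently,*

$$\sqrt{nh}\,\Big\{H\hat\beta-\int\kappa(u)m_n(x+hu)\,du\Big\}\xrightarrow{\mathcal L}N_{p+1}(0,\Sigma),\tag{11}$$

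*also conditionally on $\delta$ in probability.*

*Proof* **Step 1: the autocovariances.** By Proposition 1, $N^{-1}\sum\delta_tz(u_t)z(u_t)^{\rm T}$ tends in probability to the invertible matrix $\pi\langle zz^{\rm T}\rangle$. Also $\sum\delta_tz(u_t)\varepsilon_t=O_p(N^{1/2})$. Hence

$$\max_t|\hat\varepsilon_t-\delta_t\varepsilon_t|=O_p(N^{-1/2}).$$

Replacing $\hat\varepsilon_t$ by $\delta_t\varepsilon_t$ thus changes the numerator of $\hat\gamma(k)$ by $O_p(N^{1/2})$, uniformly in $k$. By A.4 and a union bound, $\max_{k\le b}N/N_k=O_p(1)$. Next,

$$\sum_{t\le N-k}\delta_t\delta_{t+k}\{\varepsilon_t\varepsilon_{t+k}-\gamma(k)\}=\sum_{i,j}\phi_i\phi_j\sum_{t\le N-k}\delta_t\delta_{t+k}\{e_{t-i}e_{t+k-j}-Ee_{t-i}e_{t+k-j}\}.$$

Given $\delta$, each inner sum is a sum of martingale differences bounded in $L^\nu$, where $\nu=\min(2,1+\zeta/2)$. For such sums, $E|\sum X_t|^\nu\le2\sum E|X_t|^\nu$ (von Bahr and Esseen 1965). The left side therefore has $L^\nu$ norm at most $CN^{1/\nu}$, uniformly in $k$.

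Put $\Delta_k=\hat\gamma(k)-\gamma(k)$ and $c_0=(1-1/\nu)/2$. Since $b=N^{o(1)}$, the event

$$\mathcal E_n=\Big\{\max_{0\le k\le b}|\Delta_k|\le N^{-c_0}\Big\}$$

has probability tending to one.

**Step 2: the weights.** Write $\hat\Omega-\Omega=\sum_{k=0}^b\Delta_kT_k$, where $T_k$ has entries $\delta_s\delta_t1_{\{|s-t|=k\}}$ and norm at most 2. On $\mathcal E_n$,

$$\|\Omega^{-1}(\hat\Omega-\Omega)\|\le q_n:=4(b+1)N^{-c_0}/\eta=N^{-c_0+o(1)}.$$

So $\hat\Omega$ is invertible, and

$$\hat a-a=\sum_{j\ge1}(-1)^j\sum_{k_1,\dots,k_j}\Delta_{k_1}\cdots\Delta_{k_j}\,y^{k_1\dots k_j},\qquad y^{k_1\dots k_j}=\Omega^{-1}T_{k_1}\cdots\Omega^{-1}T_{k_j}\,a .$$

Each vector $y^{k_1\dots k_j}$ depends only on $\delta$ and has norm at most $(4/\eta)^j\,2N^{1/2}/\eta$. This gives $\|\hat a-a\|\le CN^{1/2}q_n/\eta$ on $\mathcal E_n$.

The $\Delta_k$ depend on the errors, so we bound them before taking expectations. On $\mathcal E_n$, the absolute value of the left side of (10) is at most

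$$\sum_{j\ge1}N^{-c_0j}\sum_{k_1,\dots,k_j}\Big|N^{-1/2}\sum_tg(u_t)\,y_t^{k_1\dots k_j}\varepsilon_t\Big|.$$

Because $\|\Gamma\|\le\Lambda$, the expectation of this bound given $\delta$ is at most $C\eta^{-1}\sum_{j\ge1}q_n^j\to0$. This proves (10).

**Step 3: the estimator.** Put $\hat w=V_n\hat a$. Since $N^{-1}\sum|\hat w_t-w_t|=o_p(1)$, the last assertion in (6) also holds for $\hat w$. Hence

$$\hat S=\frac2N\sum_t\hat w_t\kappa(u_t)z(u_t)^{\rm T}=I+o_p(1).$$

By (2), (6) and (10),

$$\begin{aligned}\sqrt N(H\hat\beta-\vartheta_n)&=\hat S^{-1}\Big\{\frac2N\sum_t\hat w_t\kappa(u_t)r_n(u_t)+\frac2{\sqrt N}\sum_t\hat w_t\kappa(u_t)\varepsilon_t\Big\}\\&=\int\kappa r_n+\frac2{\sqrt N}\sum_tw_t\kappa(u_t)\varepsilon_t+o_p(1).\end{aligned}$$

By A.1, $\int\kappa(u)m_n(x+hu)\,du=\vartheta_n+N^{-1/2}\int\kappa r_n$. By Proposition 2 and the Cramér–Wold device, the random sum has conditional limit $N_{p+1}(0,2V\int\kappa\kappa^{\rm T})$. An $o_p(1)$ term is also conditionally negligible, in probability. Since $N\sim2nhf(x)$, (11) follows. ∎

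**Proposition 4** *Suppose $\min s>0$, and let $g$ be Lipschitz on $\mathbb R$ and zero outside $[-1,1]$. Let $O$ be the set of observed indices in the whole sample, $g_O=(g(u_t))_{t\in O}$ and $\Gamma_O=(\gamma(s-t))_{s,t\in O}$. Then*

$$\mathcal I_n(g):=g_O^{\rm T}\Gamma_O^{-1}g_O=nh\Big\{\frac{f(x)}V\int g^2+o_p(1)\Big\}.$$

*Proof* Here $V>0$. Put $v_t=g(u_t)w_t$ in the window and $v_t=0$ outside it. Extend $\Omega$ to the whole sample by its defining formula, and extend $w$ by zero. Identity (9) remains true for all $t$, because $g(u_t)=0$ outside the window. Therefore

$$\|\Gamma_Ov_O-V_ng_O\|\le C(\eta+b/N)\|w\|=o_p(N^{1/2}).$$

Now $\|\Gamma_O^{-1}\|\le1/\min s$ and $\|g_O\|=O(N^{1/2})$. By (6),

$$V_n\mathcal I_n(g)=g_O^{\rm T}v_O+o_p(N)=N\{\langle g^2\rangle+o_p(1)\}.\qquad∎$$

*Proof of Theorem 1.* Put $\varrho_n(u)=h^{-p-1}\{m(x+hu)-z(u)^{\rm T}H\beta\}$. By Taylor's theorem, these functions lie in a class $\mathcal G$ and converge uniformly to $m^{(p+1)}(x)u^{p+1}/(p+1)!$. Let $S$ be $\hat S$ with $w$ in place of $\hat w$. It depends only on $\delta$, and $S=I+o_p(1)$. We have

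$$H(\tilde\beta-\beta)=S^{-1}\frac2N\sum_tw_t\kappa(u_t)\{h^{p+1}\varrho_n(u_t)+\varepsilon_t\}.\tag{12}$$

The bias follows from (6). The variance follows from (7) by polarization. ∎

*Proof of Theorem 2.* The constant sequence $m_n=m$ is admissible, with $r_n=N^{1/2}h^{p+1}\varrho_n$. Also

$$\int\kappa(u)m(x+hu)\,du=H\beta+h^{p+1}\{\mathbf b+o(1)\},$$

and $\sqrt{nh}\,h^{p+1}$ is bounded. Now apply (11). Finally, $V_nN^{-1}\sum\hat a_t\to1$ in probability and $V_n\to V$. ∎

*Proof of Theorem 3.* (a) The rules of mean one form an affine space containing $D_0/\pi$, so $V\le V_S$. Since $B$ is nonnegative, equality holds if and only if $B(v,D_0/\pi)=0$ for every rule $v$ of mean zero. This means $E(v_0X)=0$ for all such $v$, where $X=\sum_k\gamma(k)D_k$.

The condition holds if $X$ is constant on $\{D_0=1\}$. Conversely, take $v_0=D_0\{1_F-P(F\mid D_0=1)\}$ for cylinder sets $F$. Conditionally on $D_0=1$, $X$ is then uncorrelated with every cylinder indicator, and so it is constant.

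(b) If $\pi=1$, then $V=V_S=c(\varepsilon)$. Otherwise put $\chi_t=D_t/\pi-1$, which has variance $\tau=(1-\pi)/\pi$. For $k\ge1$, consider the rule

$$w_0=\frac{D_0}\pi(1-\theta\chi_k)=1+(\chi_0-\theta\chi_k)-\theta\chi_0\chi_k .$$

The three terms are orthogonal to one another at all lags, and $(\chi_t\chi_{t+k})_t$ is white noise. Hence

$$B(w,w)=c(\varepsilon)+\tau\{(1+\theta^2)\gamma(0)-2\theta\gamma(k)\}+\tau^2\theta^2\gamma(0).$$

The choice $\theta=\pi\gamma(k)/\gamma(0)$ gives the upper bound.

For the lower bound, write any rule of mean one as $w_0=1+\sum_j\theta_j\chi_j+r_0$. The sum is finite, and $r_0$ is a local function orthogonal to the constants and to all $\chi_j$. Since $w_0D_0=w_0$, we have $\theta_0=E(w_0\chi_0)/\tau=1$. Therefore

$$B(w,w)=c(\varepsilon)+\tau\operatorname{Var}\Big(\sum_j\theta_j\varepsilon_j\Big)+B(r,r)\ge c(\varepsilon)+\tau\sigma_*^2 .$$

(c) Let $j_-$ and $j_+$ be the distances from 0 to the nearest observed time on each side. Put

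$$\varphi(j)=\frac{1-\rho^j}{1+\rho^j},\qquad a^*_0=\frac{D_0\{\varphi(j_-)+\varphi(j_+)\}}{2\gamma(0)}.$$

On $\{D_0=1\}$, the gap between consecutive observed times $0\le t<t'$ contributes

$$\tfrac12\varphi(t'-t)(\rho^t+\rho^{t'})=\tfrac12(\rho^t-\rho^{t'})$$

to $\sum_k\gamma(k)a_k^*$. These terms telescope to $1/2$, and so do those on the left of zero. Thus $B(v,a^*)=Ev_0$ for every rule $v$.

The form $B$ is continuous in $L^2$, and $a^*$ is an $L^2$ limit of rules. Hence $B(a^*,a^*)=Ea_0^*$. The Cauchy–Schwarz inequality gives $V\ge1/Ea^*_0$, and rules approximating $a^*/Ea_0^*$ give equality. Since $j_\pm$ are geometric and independent of $D_0$, (4) follows. ∎

*Proof of the Corollary.* The function $L^*_\lambda$ is even, has integral one, and has vanishing moments of orders $1,\dots,p$. So $\kappa_I$ satisfies A.1, and

$$\int u^{p+1}\kappa_I=\int u^{p+1}\kappa_K+(1-\pi)\lambda^{-p-1}\Big(\int\kappa_K\Big)\int u^{p+1}L^* .$$

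Multiplied by $h^{p+1}m^{(p+1)}(x)/(p+1)!$, this is the bias $\mathbf B_I$ of PVG up to $o(h^{p+1})$.

Let $\mathbf A(v)=\int z(u)K(u)L^*(\lambda(v-u))\,du$. Then

$$\kappa_I=\pi S_K^{-1}\Big\{zK+\lambda\frac{1-\pi}\pi\mathbf A\Big\}.$$

The matrices of PVG are $\mathbf Z=\int\mathbf A\mathbf A^{\rm T}$ and $\tilde{\mathbf Z}=\int zK\mathbf A^{\rm T}$, the latter symmetric because $L^*$ is even. Their $c^\delta(\varepsilon)$ equals $\pi^2V_S$. Expanding $\int\kappa_I\kappa_I^{\rm T}$ shows that their covariance matrix is $\boldsymbol\Sigma_I=V_Sf(x)^{-1}\int\kappa_I\kappa_I^{\rm T}$. Compare this with Theorem 2. ∎

*Proof of Theorem 4.* Every sequence $m_n\in\mathcal N_n(c)$ is admissible, so the first assertion follows from (11).

For the second we use the Bayesian argument that underlies local asymptotic minimax bounds (Hájek 1972). Fix a smooth $r\ne0$ supported in $[-1,1]$, and let

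$$m_\theta=m+\theta(nh)^{-1/2}r((\cdot-x)/h).$$

Given $\delta$, this is a normal shift model for $\theta$. By Proposition 4, its information satisfies

$$J_n=\mathcal I_n(r)/(nh)\to J_r=f(x)V^{-1}\int r^2$$

in probability. The target, multiplied by $\sqrt{nh}$, is a constant plus $\theta\int gr$.

Under the prior $N(0,\omega^2)$, the posterior is normal with variance $(J_n+\omega^{-2})^{-1}$. The posterior mean minimizes the expected loss, because $\ell$ is even and nondecreasing on $[0,\infty)$. Also, $m_\theta\in\mathcal N_n(c)$ when $|\theta|\le c/\|r^{(p+1)}\|_\infty$. Hence, for every $T$,

$$R_n(T,c)\ge E\ell\Big(\frac{Z\int gr}{(J_n+\omega^{-2})^{1/2}}\Big)-\|\ell\|_\infty P\big(\omega|Z|>c/\|r^{(p+1)}\|_\infty\big),$$

with $Z$ independent of $\delta$. Let $n$, then $c$, then $\omega$ tend to infinity. The bound becomes $E\ell(ZJ_r^{-1/2}\int gr)$. Letting $r\to g$ in $L^2$ gives $E\ell(\sigma Z)$. ∎

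*Proof of Theorem 5.* We follow the method of hardest one-dimensional subfamilies (Donoho and Liu 1991; Donoho 1994), with Propositions 2–4 supplying the constants. Recall that $V\ge\min s>0$.

**The kernel.** Let $g$ be a function on $[-1,1]$ with a 1-Lipschitz $p$th derivative and $g(0)=\psi(0)$. It extends to a compactly supported function on $\mathbb R$ with the same properties. Indeed, continue it by its Taylor polynomials at $\pm1$ and multiply by a smooth cut-off at a large scale $\Theta$. The $(p+1)$th derivative created by the cut-off is $O(1/\Theta)$.

By convexity and the minimality of $\psi$, it follows that $\int\psi g\ge Q$. Taking $g=\psi(0)$ gives $P>0$ and $d\ge0$. Taking $g=\psi(0)+\theta u^j$ with $\theta$ arbitrary gives $\int u^j\psi=0$ for $1\le j\le p$. So $\psi/P$ may replace the first component of any kernel satisfying A.1. Taking $g=\psi(0)\pm r$ gives

$$\Big|P^{-1}\int\psi r\Big|\le d\quad\text{if }r(0)=0\text{ and }r^{(p)}\text{ is 1-Lipschitz}.\tag{13}$$

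If $d$ were zero, (13) would force $\psi=0$. Hence $d>0$.

**Upper bounds.** By (13), for $m\in\mathcal H(M)$,

$$\Big|P^{-1}\int\psi(u)m(x+hu)\,du-m(x)\Big|\le Mh^{p+1}d .$$

By (5), the variance term is

$$\frac{VQ}{P^2nhf(x)}=M^2h^{2p+2}d\,\frac QP .$$

The squared bias bound and the variance add up to $\mathcal R_n$. The functions $\varrho_n$ belong to one class $\mathcal G$ as $m$ ranges over $\mathcal H(M)$. Thus (6), (7) and (12) show that the maximal conditional risk of $\tilde m(x)$ is at most $\mathcal R_n\{1+o_p(1)\}$. Every sequence in $\mathcal H(M)$ is admissible, so (11) gives (b).

**Lower bounds.** The function $m_0=Mh^{p+1}\psi((\cdot-x)/h)$ lies in $\mathcal H(M)$. By Proposition 4 and (5),

$$\mathcal J_n:=M^2h^{2p+2}\mathcal I_n(\psi)\to\frac Q{Pd}=\frac{\psi(0)}d-1$$

in probability. Let an affine estimator have coefficient vector $y$, and put $\mu=\sum_{t\in O}y_tm_0(x_t)$. The Cauchy–Schwarz inequality gives $y^{\rm T}\Gamma_Oy\ge\mu^2/\mathcal J_n$. The average of its conditional risks at $m_0$ and $-m_0$ is therefore at least

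$$\{\mu-m_0(x)\}^2+\frac{\mu^2}{\mathcal J_n}\ge\frac{m_0(x)^2}{1+\mathcal J_n}=\mathcal R_n\{1+o_p(1)\}.$$

This completes (a).

For Gaussian errors and given $\delta$, the subfamily $\{\theta m_0:|\theta|\le1\}$ reduces by sufficiency to one observation from $N(\theta,1/\mathcal J_n)$. For a bounded normal mean, the linear minimax risk, here $1/(1+\mathcal J_n)$, is at most 1.25 times the minimax risk (Donoho et al. 1990). This proves (c). ∎
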